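# A short proof of the Shtarkov bound for prediction with coded side information

Claude

*Autonomous unpublished manuscript*

## Abstract

Shkel, Raginsky and Verdú (2018) showed that a Shtarkov sum determines, to within $\log 2$, the minimax regret of log-loss prediction with coded side information. Their proof divides the sequences among the $M$ messages by sorting and greedy load balancing. This note proves the same theorem without that step. The sequences are placed end to end, in any order, as intervals of length at most one that fill $[0,M)$. Each unit cell then defines a predictor, and each interval has at least half of its length in one cell. The proof is self-contained and covers finite and countably infinite alphabets at once.

## 1. Introduction

Consider a forecaster that observes a sequence $x^n$ one letter at a time, over a finite or countably infinite alphabet $\mathcal X$. Before seeing $x_t$, it announces a distribution $\hat P$ on $\mathcal X$, and it then pays the log-loss $\log(1/\hat P(x_t))$. Shtarkov (1987) found the minimax regret of this game against an arbitrary class of experts. Shkel et al. (2018) added a compressor, which sees all of $x^n$ and sends the forecaster one of $M$ messages before play begins. Their main result, Theorem 2 of that paper, says that Shtarkov's formula survives up to an additive $\log 2$.

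The work in their proof lies in building a good system from the normalized maximum likelihood distribution. For this they use the code of Shkel and Verdú (2018, Theorem 4), which follows the longest-job-first rule of Graham (1969). The sequences are sorted by probability, and each in turn joins the message that is currently lightest. The final weight of a message is bounded by a case analysis on the last sequence it receives. I know of no other published proof of the theorem. The related codes of Ahmadypour and Gohari (2020) also begin by computing a balanced partition, in their case by Huffman merging.

The proof below chooses the predictors first and lets their supports overlap. A distribution can then be cut into $M$ exactly equal parts, so no loads have to be estimated. The compressor just names the best of the $M$ resulting predictors.

The cutting device is classical. It is the wrap-around rule of McNaughton (1959) for preemptive scheduling, and it underlies the stratified resampling of Kitagawa (1996); see Li et al. (2020, Section 2.3). Rounding a fractional assignment is likewise a standard idea in scheduling. The normalization and the summation argument in Section 3.2 are Shtarkov's. What this note adds is the observation that these suffice for the theorem.

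## 2. Preliminaries

The model is that of Shkel et al. (2018). Throughout, $x$ abbreviates $x^n\in\mathcal X^n$, and $\log$ and $\exp$ have the same base.

### 2.1 Compressor-predictor systems

**Definition 1** *A system $\mathsf f$ with $M$ messages consists of a compressor $\mathsf f_{\mathsf c}:\mathcal X^n\to\{1,\dots,M\}$, not necessarily onto, and a distribution $\mathsf f_t(\cdot|m,x^{t-1})$ on $\mathcal X$ for each time $t\le n$, message $m$ and past $x^{t-1}$. Its loss on $x$ is*

$$L_{\mathsf f}(x)=\sum_{t=1}^n\log\frac1{\mathsf f_t(x_t|\mathsf f_{\mathsf c}(x),x^{t-1})}.\tag{1}$$

Each message determines a distribution $P_m(x)=\prod_t\mathsf f_t(x_t|m,x^{t-1})$ on $\mathcal X^n$. Conversely, every distribution on $\mathcal X^n$ is the product of its successive conditionals, chosen arbitrarily after a past of probability zero. To specify a system, it is therefore enough to give $P_1,\dots,P_M$ and a compressor. Write

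$$p_{\mathsf f}(x)=\exp(-L_{\mathsf f}(x))=P_{\mathsf f_{\mathsf c}(x)}(x)\in[0,1].\tag{2}$$

Then

$$\sum_x p_{\mathsf f}(x)\le\sum_x\sum_{m=1}^M P_m(x)=M.\tag{3}$$

The system is *regular* if $P_m(x)=0$ whenever $m\ne\mathsf f_{\mathsf c}(x)$. This is the standing assumption (22) of Shkel et al. (2018). For a regular system (3) is an equality, and $Q_{\mathsf f}=p_{\mathsf f}/M$ is the distribution that they associate with $\mathsf f$.

### 2.2 Regret

Fix a nonempty class $\mathcal F$ of regular systems with $M$ messages, called the experts, and put

$$w(x)=\sup_{\mathsf f\in\mathcal F}p_{\mathsf f}(x),\qquad S=\sum_x w(x).\tag{4}$$

**Definition 2 (Regret)** *The minimax regret against $\mathcal F$ is*

$$\mathcal V_n(M,\mathcal F)=\inf_{\mathsf g}\sup_x\Big\{L_{\mathsf g}(x)-\inf_{\mathsf f\in\mathcal F}L_{\mathsf f}(x)\Big\}=\inf_{\mathsf g}\sup_x\log\frac{w(x)}{p_{\mathsf g}(x)},\tag{5}$$

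*where $\mathsf g$ ranges over all systems with $M$ messages.*

As usual, sequences with $w(x)=0$, on which every expert has infinite loss, are left out of the supremum. Requiring $\mathsf g$ to be regular as well does not change the value of (5); see Appendix A.

## 3. Bounds on regret

### 3.1 Constructing compressor-predictor systems

**Lemma 1** *If $u:\mathcal X^n\to[0,1]$ has sum $M$, then some system $\mathsf g$ with $M$ messages satisfies $p_{\mathsf g}(x)\ge u(x)/2$ for all $x$.*

**Proof** List the sequences in any order. Starting from $0$, place half-open intervals $I_x$ of lengths $|I_x|=u(x)$ end to end. They partition $[0,M)$, so

$$P_m(x)=\big|I_x\cap[m-1,m)\big|,\qquad m=1,\dots,M,\tag{6}$$

are probability distributions on $\mathcal X^n$. Since $|I_x|\le1$, the interval $I_x$ meets at most two of the cells $[m-1,m)$. Hence $P_m(x)\ge u(x)/2$ for some $m$. Let $\mathsf g_{\mathsf c}(x)$ be such an $m$. ∎

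**Example 1** *Take $M=2$ and three sequences, each with $u=2/3$. Then $P_1=(\frac23,\frac13,0)$ and $P_2=(0,\frac13,\frac23)$. Only the middle interval is cut, and only the middle sequence loses the factor $2$.*

### 3.2 The Shtarkov bound

**Theorem 1 (Shkel et al., 2018, Theorem 2)** *For every nonempty class $\mathcal F$ of regular systems with $M$ messages,*

$$\log\frac SM\;\le\;\mathcal V_n(M,\mathcal F)\;\le\;\log\frac SM+\log2,\tag{7}$$

*where the Shtarkov sum*

$$\frac SM=\sum_{x}\sup_{\mathsf f\in\mathcal F}Q_{\mathsf f}(x)=\frac1M\sum_x\sup_{\mathsf f\in\mathcal F}\exp(-L_{\mathsf f}(x))\tag{8}$$

*may be infinite.*

**Proof** If $\mathsf g$ has finite worst-case regret $r$, then $w(x)\le\exp(r)\,p_{\mathsf g}(x)$ for all $x$. Summing and using (3) gives $S\le M\exp(r)$. This proves the lower bound, and also settles the case $S=\infty$.

Suppose $S<\infty$. Any one expert has equality in (3), so $S\ge M$. Therefore $u=Mw/S$ takes values in $[0,1]$ and has sum $M$. Lemma 1 gives a system with $w(x)\le(2S/M)\,p_{\mathsf g}(x)$ for all $x$, which is the upper bound. ∎

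## 4. Discussion

The construction shows where the $\log2$ is spent. Only the $M-1$ points $1,\dots,M-1$ can cut an interval, and an uncut interval has $p_{\mathsf g}(x)=u(x)$. So the regret of $\mathsf g$ is exactly $\log(S/M)$ on all but at most $M-1$ of the sequences with $w(x)>0$. For $M=1$ nothing is cut, and Shtarkov's exact formula, which the original proof takes as an input, comes out as a special case.

The freedom to choose the order also makes the predictor explicit. Let $\mathcal X$ be finite and use lexicographic order. The intervals of the sequences that begin with $x^t$ then form a single interval $I_{x^t}$. Up to scale, this is the interval of arithmetic coding (Rissanen, 1976) for the distribution $w/S$. By (6),

$$\mathsf g_t(x_t|m,x^{t-1})=\frac{|I_{x^t}\cap[m-1,m)|}{|I_{x^{t-1}}\cap[m-1,m)|}\tag{9}$$

whenever the denominator is positive. Shkel et al. (2018, Section 5) proposed arithmetic coding as an approach to side information that is itself sent sequentially. That problem is not addressed here, since the compressor still sees the whole sequence.

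Finally, their greedy construction gives the factor $2M/(M+1)$, which they relax to $2$ in the theorem. Appendix B, which is not needed for Theorem 1, shows that intervals give this finer factor too.

## Appendix A. Regularity of the competing system

As observed in Shkel et al. (2018, Appendix A), any system can be made regular without increasing its loss. Here is a direct argument. Since a regular expert exists, (2) and equality in (3) give $M\le|\mathcal X^n|$.

The compressor of a system $\mathsf g$ divides $\mathcal X^n$ into at most $M$ nonempty sets, and $p_{\mathsf g}$ sums to at most $1$ on each. Subdivide until there are exactly $M$ nonempty sets. On each set, increase $p_{\mathsf g}$ at one point until the sum is $1$. These $M$ sets, with the resulting $M$ distributions, form a regular system $\mathsf g^*$ with $p_{\mathsf g^*}\ge p_{\mathsf g}$. Hence the infimum in (5) is the same over regular systems as over all systems.

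## Appendix B. The factor $2M/(M+1)$

Let $u$ be as in Lemma 1. Partition $[0,M+1)$ into consecutive half-open intervals $I_x$ of lengths $(1+1/M)\,u(x)$. At most $M$ of them are longer than $1$; place those first. Define distributions

$$P_m(x)=\tfrac12|I_x\cap J_m|,\qquad J_m=[m-1,m+1),\quad m=1,\dots,M.\tag{10}$$

Every interval lies inside some $J_m$. Indeed, the $k$th long interval starts no earlier than $k-1$ and ends no later than $k+k/M\le k+1$, so it lies in $J_k$. An interval of length at most $1$ that starts at $a$ lies in $J_m$ for $m=\min\{\lfloor a\rfloor+1,M\}$. Sending such an $m$ gives

$$p_{\mathsf g}(x)=\frac{M+1}{2M}\,u(x).\tag{11}$$

Thus $\log2$ in (7) may be replaced by $\log\frac{2M}{M+1}$.

The pigeonhole argument of Shkel et al. (2018, Example 1) shows that this constant is the best possible. Take $M\ge2$, $n=1$ and $|\mathcal X|=M+1$, and let $\mathcal F$ consist of all regular systems with $M$ messages. Each letter has a message to itself under some expert, so $w\equiv1$ and $S=M+1$. Every system gives two letters the same message, and so assigns one of them probability at most $1/2$. Therefore $\mathcal V_1(M,\mathcal F)\ge\log2=\log\frac SM+\log\frac{2M}{M+1}$.
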